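\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Order-Optimal Rates for Codes Assisted by\\ Tracial Commuting-Operator Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At relative distance $3/4-\epsilon$, the Gilbert-Varshamov bound for entanglement-assisted qubit codes guarantees a rate of order $\epsilon^2$, while linear programming allows a rate of order $\epsilon^2\log(1/\epsilon)$. The corresponding gap for classical codes is a long-standing open problem. We close the gap, up to a constant factor, when the sender and receiver may share the maximally entangled state of an arbitrary tracial von Neumann algebra. This commuting-operator resource includes any finite number of ebits, but it may be infinite-dimensional. In this model the optimal rate is $\Theta(\epsilon^2\log(1/\epsilon))$ for qubit codes of relative distance $3/4-\epsilon$, and for classical messages over any fixed alphabet of size $q$ at relative distance $1-1/q-\epsilon$. Decoding is exact. We also show that codes in this model are exponentially larger than the Gilbert-Varshamov bound at every positive relative distance below the Plotkin limit. Our main tool is a positive trace defined by a sum over planar diagrams. We do not know whether finitely many ebits can achieve these rates.
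\end{abstract}

\section{Introduction}

Quantum codes protect information from noise by spreading it over many qubits, and much of their theory is modeled on that of classical codes \cite{Shor95,CRSS98}. The connection is closest when the sender and receiver share entanglement in advance. Every linear quaternary code then gives rise to an entanglement-assisted quantum error-correcting (EAQEC) code \cite{BDM06}.

Lai, Brun, and Wilde studied how large the minimum distance of an EAQEC code can be, and they gave Gilbert-Varshamov (GV), Plotkin, and linear programming bounds \cite{LBW14,LBW13}. Their Plotkin bound limits the relative distance of a code of positive rate to $3/4$. At relative distance $3/4-\epsilon$ and with maximal entanglement, their GV bound gives a rate of order $\epsilon^2$. Linear programming gives an upper bound of order $\epsilon^2\log(1/\epsilon)$. Binary codes of relative distance $1/2-\epsilon$ have the same gap \cite{Del73,MRRW77}.

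The classical GV bound has been improved by polynomial factors \cite{JV04,YZ26}, and exponentially over large alphabets \cite{TVZ82}. Its entanglement-assisted form has also been exceeded over large alphabets \cite{MO26}. The binary upper bound was recently lowered \cite{AG26,Barg26}. For bits and qubits with unrestricted entanglement, however, we know of no earlier code family with a rate above the GV bound. Entanglement is known to help zero-error communication over certain specially chosen channels \cite{CLMW10,LMMOR12,BBG13}, but those results do not concern minimum distance.

In this paper we ask how large the rate can be when the dimension of the maximally entangled resource is not restricted at all. We allow the canonical state of any von Neumann algebra with a trace, and we call the resulting codes \emph{tracial codes}. Matrix algebras give the usual ebits. The general case is a standard model of infinite entanglement, and it is the one behind the commuting quantum independence and chromatic numbers \cite{KSW03,PSSTW16,GGL21}. Its correlations cannot always be approximated with finitely many ebits \cite{JNVWY20}. Our results, all for this model, are as follows:
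\begin{itemize}
\item We determine the order of the optimal rate near the Plotkin limit. For each fixed $q\ge2$, the best rate of a $q$-ary tracial code of relative distance $1-1/q-\epsilon$ is $\Theta(\epsilon^2\log(1/\epsilon))$ (Theorem~\ref{thm:main}). Thus the linear programming bound has the correct order, and the GV rate is too small by an unbounded factor.

\item We show that tracial codes exceed the GV rate at every relative distance in $(0,1-1/q)$ (Theorem~\ref{thm:every}). The constant in the first result is very small, so this requires a separate construction.

\item Both results hold for quantum information sent through qubits (Corollary~\ref{cor:quantum}).

\item The first result comes from a spectral criterion that is not specific to the Hamming metric (Theorem~\ref{thm:spectral}). It turns a symmetric coupling with density at most $2$ and maximal correlation $\lambda$ into $\Omega(\lambda^{-1/288})$ measurements with exact orthogonality relations.
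\end{itemize}

Several earlier ideas enter the proofs. Samorodnitsky showed that the value of the linear program itself has order $\epsilon^2\log(1/\epsilon)$ in the binary case \cite{Sam01}, and Lemma~\ref{lem:kernel} is a variant of that fact. The new step is to pass from a solution of this kind to a code. We cut diagrams at their leftmost and rightmost minimum separators, a method that Barak \emph{et al}.\ introduced for the planted clique problem \cite{BHKKMP19}. Their functional is commutative and positive only in low degree, whereas ours is tracial and positive in every degree. A connection between planar graphs and commuting-operator strategies was found by Man\v{c}inska and Roberson \cite{MR20}. For the second construction we adapt the small cancellation argument of Slofstra and Zhang \cite{SZ24}.

The paper is organized as follows. Section~\ref{sec:prelim} defines tracial codes and lists the standard facts that we use, and Section~\ref{sec:lp} gives the linear programming bound. Section~\ref{sec:trace} constructs the positive trace, and Section~\ref{sec:povm} derives measurements from it. Sections~\ref{sec:main} and~\ref{sec:every} prove the two coding theorems. The last section discusses open questions.

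\section{Preliminaries}\label{sec:prelim}

Fix an integer $q\ge2$ and put $\theta=1-1/q$. We write $\dist(x,y)$ for the Hamming distance on $\Z_q^n$, and
\[
H_q(\delta)=\delta\log_q(q-1)-\delta\log_q\delta-(1-\delta)\log_q(1-\delta).
\]
The GV rate is $1-H_q(\delta)$. We let $[n]=\{1,\dots,n\}$. Expectations and $L^p$ norms of functions on a finite set refer to the uniform distribution.

\subsection{Tracial Codes}

A \emph{tracial algebra} is a von Neumann algebra $\M$ with a faithful normal tracial state $\tau$. For positive $a,b\in\M$ we have $\tau(ab)\ge0$, with equality exactly when $ab=0$. Alice and Bob share the unit vector $1\in L^2(\M,\tau)$. Alice acts by left multiplication and Bob by right multiplication, so their operators commute. If they measure effects $a$ and $b$, the joint probability is $\tau(ab)$. When $\M$ is the algebra of $2^c\times2^c$ matrices, this resource is $c$ ebits. As usual, Bob's share suffers no errors.

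\begin{definition}
An $(n,M,d)_q$ \emph{tracial code} is a family of positive elements $E^m_x$ of a tracial algebra, for $m\in[M]$ and $x\in\Z_q^n$, such that
\begin{equation}\label{eq:code}
\sum_xE^m_x=1\ \text{ for all }m,\qquad E^m_xE^{m'}_y=0\ \text{ if } m\ne m'\text{ and }\dist(x,y)<d.
\end{equation}
Let $M_q(n,d)$ be the largest possible $M$, and let
$R_q(\delta)=\limsup_{n}\frac1n\log_qM_q(n,\lceil\delta n\rceil)$.
\end{definition}

To send $m$, Alice measures $\{E^m_x\}_x$ and transmits the outcome $x$. After fewer than $d/2$ errors, or fewer than $d$ erasures, Bob knows a set $\mathcal S$ of diameter less than $d$ that contains $x$. By (\ref{eq:code}), the support projections $\Pi_m$ of the elements $\sum_{y\in\mathcal S}E^m_y$ are mutually orthogonal. Since $E_x^m\Pi_m=E^m_x$, Bob recovers $m$ with certainty by measuring them. The errors may depend on $m$ and $x$. Taking $\M=\mathbb C$ recovers ordinary codes.

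An $[[n,k,d]]$ \emph{tracial EAQEC code} is an operation by which Alice, using her share of a tracial algebra, encodes $k$ qubits into $n$ channel qubits, such that Bob can restore the input exactly after any $d-1$ channel qubits are erased. This is the general encoding model of Ref.~\cite{GHW22} with the larger resource.

\begin{proposition}\label{prop:quantum}
An $[[n,k,d]]$ tracial EAQEC code exists if and only if $4^k\le M_4(n,d)$.
\end{proposition}

\begin{proof}
Adding ebits replaces $\M$ by a matrix algebra over $\M$, which is again tracial. Given a quaternary code, Alice teleports her $k$ qubits, encodes the $4^k$ possible outcomes, and sends each symbol by superdense coding. Erasing a qubit erases one symbol.

Conversely, Alice can send one of $4^k$ messages through a quantum code by superdense coding, and then teleport the $n$ channel qubits. Her whole operation is a measurement $\{E_x^m\}$ with outcome $x\in\Z_4^n$. Suppose that $x$ and $y$ agree outside a set of $d-1$ coordinates. Given the common symbols, Bob has a measurement $\{\Pi_m\}$ that always returns the message. Hence $E_x^m(1-\Pi_m)=0$ and $\Pi_mE_y^{m'}=0$ for $m'\ne m$, which gives (\ref{eq:code}).
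\end{proof}

\subsection{Standard Facts}

\begin{enumerate}
\item[(F1)] Let $\tau$ be a unital, positive, tracial functional on the noncommutative polynomials in finitely many self-adjoint variables. Suppose that $|\tau(w)|\le C^{\ell}$ for every monomial $w$ of length $\ell$. Then $\tau$ is the joint law of bounded self-adjoint elements that generate a tracial algebra, which is unique up to isomorphism. The polynomials are dense in its $L^2$ space \cite[Section 5.2]{AGZ10}.

\item[(F2)] If two tracial algebras contain copies of a third, with the same trace, then both embed in a common tracial algebra in which the copies are identified. One may take the amalgamated free product \cite{VDN92}.

\item[(F3)] The free cumulants $\kappa_j$ are the unique multilinear forms such that each moment is the sum, over noncrossing partitions, of the product of the cumulants of the blocks. Adding constants to the variables changes only $\kappa_1$ \cite{NS06}.

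\item[(F4)] A simple planar graph on $h$ vertices has at most $3h$ edges and is $6$-colorable. If $U$ is a set of its vertices, then at most $2|U|$ vertices outside $U$ have three or more neighbors in $U$. There are at most $12^e$ rooted planar maps with $e$ edges \cite{Tut63}.

\item[(F5)] Let $T,T'$ be vertex sets in a finite graph. A \emph{separator} is a vertex set that meets every path from $T$ to $T'$, including paths with one vertex. By Menger's theorem, the minimum size of a separator is the maximum number of disjoint such paths. Let $Z(C)$ be the set of vertices joined to $T$ by a path that avoids $C$. There is a unique \emph{leftmost} minimum separator $C_L$, which satisfies $Z(C_L)\subseteq Z(C)$ for every minimum separator $C$ \cite{Esc72,BHKKMP19}. Exchanging $T$ and $T'$ gives the \emph{rightmost} one, $C_R$.

\item[(F6)] A real function on $\Z_q^n$ has \emph{degree at most $t$} if it is a sum of functions of at most $t$ coordinates each. Such a function $g$ satisfies $\|g\|_4\le(\sqrt3\,q^{1/4})^t\|g\|_2$ \cite[Chapter 10]{OD14}. By H\"older's inequality, $\|g\|_2\le(3\sqrt q)^t\|g\|_1$.
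\end{enumerate}

\section{The Linear Programming Bound}\label{sec:lp}

Delsarte's bound is known to survive finite-dimensional entanglement \cite{CMRSSW14}. The tracial case has the same short proof.

\begin{theorem}\label{thm:lp}
For fixed $q$ and $0<\epsilon\le1/4$, we have $R_q(\theta-\epsilon)=O(\epsilon^2\log(1/\epsilon))$.
\end{theorem}

\begin{proof}
Let $F=\sum_jF_jP_j$ be a nonnegative combination of Krawtchouk polynomials, with $F_0>0$ and $F(w)\le0$ for $w=d,\dots,n$. The matrix $F(\dist(x,y))-F_0$ is positive semidefinite, and $F(w)\le F(0)$ for $w=0,\dots,n$. Hence every $(n,M,d)_q$ tracial code satisfies
\[
F_0M^2\le\sum_{m,m'}\sum_{x,y}F(\dist(x,y))\,\tau(E_x^mE_y^{m'})\le MF(0).
\]
The second inequality holds because the terms with $m\neq m'$ are nonpositive. Thus $M\le F(0)/F_0$, which is Delsarte's bound \cite{Del73}. Its known asymptotic estimate \cite{MRRW77,Lev95} gives
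\[
R_q(\delta)\le H_q\Big(\tfrac1q\big(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\big)^2\Big).
\]
At $\delta=\theta-\epsilon$, the argument of $H_q$ is at most $q\epsilon^2$.
\end{proof}

\section{A Positive Trace from Planar Diagrams}\label{sec:trace}

We first construct positive operators that obey the orthogonality relations in (\ref{eq:code}). The normalization is treated in the next section.

\begin{definition}
Let $\Sigma$ be a set of $N$ labels, and let $0<\lambda\le1$. A \emph{$\lambda$-kernel} is a symmetric function $K:\Sigma\times\Sigma\to[0,2]$ such that every row has average $1$ and the matrix $A(u,v)=K(u,v)-1$ has operator norm at most $\lambda N$.
\end{definition}

Throughout this section we fix a $\lambda$-kernel $K$ and a number $\rho\ge1$, and we put $\alpha=\rho/N$.

\subsection{Diagrams}

A \emph{diagram with $\ell$ legs} is a finite simple graph $G$ together with a map $\iota:[\ell]\to V(G)$, which need not be injective. The vertices in the image of $\iota$ are \emph{terminals}, and the others are \emph{hidden}. We require two properties:
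\begin{enumerate}
\item[(D1)] The graph can be drawn inside a disk with points $1,\dots,\ell$ in cyclic order on its boundary, together with an arc (a \emph{leg}) from each point $i$ to $\iota(i)$, so that no edges or legs cross.
\item[(D2)] Every nonempty set of hidden vertices has at least three neighbors outside itself.
\end{enumerate}
Diagrams are counted up to graph isomorphisms that respect $\iota$. The drawing is not part of the data. By (D2), every component contains a terminal. Adding the legs and the boundary circle to a drawing therefore gives a rooted planar map, and this map determines the diagram. By (F4), there is an absolute constant $C_0\ge2$ such that
\begin{equation}\label{eq:count}
\text{there are at most $C_0^{h+\ell}$ diagrams with $\ell$ legs and at most $h$ vertices.}
\end{equation}

The \emph{value} of $G$ at $v_1,\dots,v_\ell\in\Sigma$ is
\[
G(v_1,\dots,v_\ell)=\alpha^{|V(G)|}\sum_{\substack{\phi:V(G)\to\Sigma\\ \phi(\iota(i))=v_i\text{ for all }i}}\ \prod_{ab\in E(G)}A(\phi(a),\phi(b)).
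\]
We define a linear functional on polynomials in self-adjoint variables $X_v$, $v\in\Sigma$, by $\tau(1)=1$ and
\begin{equation}\label{eq:tau}
\tau(X_{v_1}\cdots X_{v_\ell})=\sum_GG(v_1,\dots,v_\ell),
\end{equation}
where the sum is over all diagrams with $\ell$ legs.

\begin{example}
A diagram with one or two legs has no hidden vertices. Hence $\tau(X_u)=\alpha$ and $\tau(X_uX_v)=\alpha\delta_{uv}+\alpha^2K(u,v)$. With three or more legs, the sum is infinite.
\end{example}

Our estimates all come from the following lemma.

\begin{lemma}\label{lem:matching}
Let each edge $e$ of a simple planar graph carry a real function $F_e$ of the labels of its ends, with $|F_e|\le b_e$ and $b_e\ge1$. Give some vertices fixed labels, and give the remaining, \emph{free}, vertices independent uniform labels. Let $U,U'$ be disjoint sets of free vertices. Suppose there is a matching $u_1u_1',\dots,u_\nu u_\nu'$ on free vertices, all of whose edges carry $A$, with $u_i\notin U'$ and $u_i'\notin U$. Then, for all functions $f$ of the labels on $U$ and $f'$ of the labels on $U'$,
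\[
\Big|\E\, ff'\prod_eF_e\Big|\le\lambda^{\nu/6}\,\|f\|_2\|f'\|_2\prod_eb_e .
\]
\end{lemma}

\begin{proof}
Contract the matching and color the resulting planar graph with six colors. One color class gives $\mu\ge\nu/6$ matching edges, no two of which are joined by an edge. Condition on the labels of all vertices outside these $\mu$ edges. The integrand is then $A^{\otimes\mu}$ times a function of the labels of the chosen $u_i$ times a function of the labels of the chosen $u_i'$. The integral operator with kernel $A^{\otimes\mu}$ has norm at most $\lambda^\mu$ on $L^2$. Apply this bound, and average over the conditioning with the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Cutting a Diagram}

To study $\tau(w^*w')$, we draw the disk as a rectangle. The legs of $w$ go to the left side and those of $w'$ go to the right side, both numbered from the top. Separators are taken between the left terminals and the right terminals. Disjoint paths between these sets, extended by legs, are disjoint arcs across the rectangle. They therefore meet the two sides in the same order.

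A \emph{body of width $r$} is a diagram with $r$ legs on each side and $r$ disjoint paths from left terminals to right terminals. A \emph{wing of width $r$} is a diagram with any number of left legs and with $r$ right legs, ending at distinct vertices $c_1,\dots,c_r$, such that $C=\{c_1,\dots,c_r\}$ has the following properties:
\begin{enumerate}
\item[(W1)] No edge has both ends in $C$.
\item[(W2)] The set $C$ is the only separator with at most $r$ vertices.
\item[(W3)] Every vertex outside $C$ is joined to a left terminal by a path that avoids $C$.
\end{enumerate}
We \emph{glue} a wing, a body, and the mirror image of a second wing, all of the same width, by identifying the ends of facing legs.

\begin{lemma}\label{lem:cut}
Gluing is a bijection from triples (wing, body, wing) of a common width, whose wings have $\ell$ and $\ell'$ left legs, to diagrams with $\ell$ left legs and $\ell'$ right legs.
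\end{lemma}

\begin{proof}
Consider a glued graph. It is simple by (W1), and it satisfies (D1) because the three rectangles can be placed side by side. Let $W$ be the left wing, and let $C$ and $C'$ be the two sets of identified vertices. By Menger's theorem, each part contains $r$ disjoint paths across it. These join into disjoint paths $P_1,\dots,P_r$ from left terminals to right terminals. The path $P_i$ meets $C$ only in $c_i$, and its vertices after $c_i$ lie outside $W$.

We check (D2). Suppose that a nonempty set $Y$ of hidden vertices has at most two outside neighbors. We may assume that $Y$ is connected. If $Y$ avoids $C\cup C'$, it violates (D2) in one of the three parts. So by symmetry suppose that $c_i\in Y$. The path $P_i$ starts and ends outside $Y$. Hence the neighbors of $Y$ are a vertex $a$ of $P_i$ before $c_i$ and a vertex $b$ of $P_i$ after $c_i$. Since $b\notin W$, every path in $W$ from a left terminal to $c_i$ contains $a$. Replacing $c_i$ by $a$ in $C$ gives a second separator of $W$ with $r$ vertices, contrary to (W2). Thus the glued graph is a diagram.

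Next we show that the diagram determines the triple. The set $C$ is a minimum separator, and $Z(C)=V(W)\setminus C$ by (W3). Since $Z(C_L)\subseteq Z(C)$, the set $C_L$ lies in $W$ and is a separator of $W$. So $C_L=C$ by (W2). Likewise $C_R=C'$. This identifies the three parts. The numberings of $C$ and $C'$ are read off from any $r$ disjoint paths across the diagram.

Finally, take any diagram, with a drawing and a maximum family of $r$ disjoint paths across it. Let $Z=Z(C_L)$, and let $Z'$ be the corresponding set for $C_R$ and the right terminals. By (F5), $Z$ avoids $Z'\cup C_R$, and $Z'$ avoids $Z\cup C_L$. Take as left wing the vertices of $Z\cup C_L$ with the edges that meet $Z$, and define the right wing in the same way. Take as body the graph induced on the vertices outside $Z\cup Z'$.

Each of the $r$ paths meets $C_L$ once. It lies in $Z$ before that vertex and outside $Z$ afterward, and the symmetric statement holds for $C_R$. The portions of the paths outside a given part therefore serve as its new legs, which proves (D1) for each part. A hidden vertex of a part is hidden in the whole diagram and has all its edges in that part, which proves (D2). Properties (W1) and (W3) hold by construction. A separator of the left wing is a separator of the whole diagram. If it has at most $r$ vertices, it avoids $Z$ by (F5), so it equals $C_L$. This proves (W2).
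\end{proof}

\subsection{Positivity}

\begin{theorem}\label{thm:trace}
Suppose that
\begin{equation}\label{eq:small}
\rho\,\lambda^{1/72}\le\frac1{8C_0^5}.
\end{equation}
Then (\ref{eq:tau}) converges absolutely and is the joint law of positive elements $X_v$ of a tracial algebra. Moreover, $X_uX_v=0$ whenever $u\ne v$ and $K(u,v)=0$.
\end{theorem}

\begin{proof}
\emph{Convergence.} Consider a diagram with $\ell$ legs and $g$ hidden vertices. Take a maximum matching among the hidden vertices, of size $\nu$. An unmatched hidden vertex has at least three neighbors, each of which is matched or is a terminal. By (F4), $g\le2\nu+2(2\nu+\ell)$. Lemma~\ref{lem:matching}, with the labels of the terminals fixed, gives
\[
|G(v_1,\dots,v_\ell)|\le\rho^{\ell+g}\lambda^{\nu/6}\le(\rho/\lambda)^\ell(\rho\lambda^{1/72})^g .
\]
By (\ref{eq:count}) and (\ref{eq:small}), the series converges absolutely and grows at most exponentially in $\ell$. This also justifies the rearrangements below. The set of diagrams is invariant under rotation and reflection, so $\tau$ is tracial and $\tau(w^*)=\tau(w)$ is real for every monomial $w$.

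\emph{Factorization.} Let $L_r(w,y)$ be the total value of the wings of width $r$ whose left legs are labeled by the monomial $w$ and whose right legs are labeled by $y\in\Sigma^r$. Let $Q_r(y,y')$ be the total value of the bodies of width $r$. In a glued diagram, each identification removes one factor $\alpha$. Hence Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:factor}
\tau(w^*w')=\sum_{r\ge0}\alpha^{-2r}\sum_{y,y'\in\Sigma^r}L_r(w,y)\,Q_r(y,y')\,L_r(w',y').
\end{equation}
To prove that $\tau$ is positive, it suffices to show that every matrix $Q_r$ is positive semidefinite. We have $Q_0=1$, so let $r\ge1$.

\emph{The structure of a body.} Let $c_i$ and $c_i'$ be the left and right terminals of a body, and let $I=\{i:c_i\ne c_i'\}$. For $i\notin I$, the two legs at $c_i$ form an arc across the rectangle. These arcs cut the rectangle into strips. By (D2), a strip that contains no index of $I$ has no vertices in its interior. Every other strip corresponds to a maximal interval $J\subseteq I$. We call the diagram in this closed strip a \emph{block for $J$}. It is a body whose terminals are the $2|J|$ vertices $c_i,c_i'$ with $i\in J$, together with at most two \emph{controls} $c_i=c_i'$ at the indices next to $J$. Each hidden vertex is joined to a terminal of its own block by a path that avoids the controls, so the blocks do not depend on the drawing. Conversely, the blocks can be chosen independently.

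Call the pairs $c_ic_{i+1}$ and $c_i'c_{i+1}'$ \emph{rungs}. By planarity and the $r$ disjoint paths, an edge between two left terminals or two right terminals must be a rung. Each rung can be added or removed as an edge without affecting the definition of a body, since it can be drawn along two consecutive legs. Summing over this choice gives the factor $1+A=K$. The two rungs at position $i$ coincide exactly when $i,i+1\notin I$.

For an interval $J\subseteq[r]$ of length $s$, define a matrix $B_J$ indexed by $\Sigma^r$ as follows. Its $(y,y')$ entry is zero unless $y$ and $y'$ agree outside $J$, and otherwise it is
\begin{equation}\label{eq:block}
\sum_G\alpha^{s+g}\sum_\phi\ \prod_{ab\in E(G)}A(\phi(a),\phi(b))\prod_{\text{rungs }ab\text{ of }G}\sqrt{K(\phi(a),\phi(b))}.
\end{equation}
Here $G$ runs over the blocks for $J$ in which no rung is an edge, $g$ is the number of hidden vertices of $G$, and $\phi$ runs over the labelings that agree with $y$ and $y'$ on the terminals. Mirror symmetry shows that $B_J$ is symmetric. It acts only on the coordinates in $J$, and it depends diagonally on the neighboring coordinates. Hence $B_J$ and $B_{J'}$ commute if some index lies strictly between $J$ and $J'$. Put
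\[
T_i=\sum_{I\subseteq\{i,\dots,r\}}\ \prod_{J\text{ a maximal interval of }I}B_J,
\]
so that $T_i=1$ for $i>r$. Let $D$ be the diagonal matrix with entries $\prod_{i<r}\sqrt{K(y_i,y_{i+1})}$. The preceding description says that
\begin{equation}\label{eq:Q}
Q_r=\alpha^rDT_1D.
\end{equation}

\emph{The norm of $B_J$.} Consider one block in (\ref{eq:block}). Let $h=2s+g$ be the number of its vertices other than controls, and let $\nu$ be the size of a maximum matching on these vertices. The $s$ paths from $c_i$ to $c_i'$ show that $\nu\ge s$. By (F4), at most $2(2\nu+2)\le8\nu$ hidden vertices are unmatched. Hence $h\le2\nu+2s+8\nu\le12\nu$.

No matching edge joins two left terminals or two right terminals. So Lemma~\ref{lem:matching} applies with $U=\{c_i:i\in J\}$, with $U'=\{c'_i:i\in J\}$, and with the labels of the controls fixed. We apply it to the planar graph in which the at most $2s+2$ rungs are added and carry $\sqrt K$. Passing from sums to averages turns $\alpha^{s+g}$ into $\rho^{s+g}$. The block therefore contributes a matrix of norm at most
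\[
\rho^{s+g}\,2^{s+1}\lambda^{\nu/6}\le(2\rho\lambda^{1/72})^h .
\]
It has at most $h+2$ vertices and at most $h+4$ legs, and $h\geq2$. By (\ref{eq:count}), there are at most $C_0^{5h}$ blocks for each $h$. Now (\ref{eq:small}) gives
\begin{equation}\label{eq:BJ}
\|B_J\|\le\sum_{h\ge2s}4^{-h}\le8^{-s}.
\end{equation}

\emph{Positivity of $\tau$.} We prove by downward induction that $T_i\ge\frac12T_{i+1}\ge0$. This is clear for $i>r$. Separating the interval that starts at $i$, we have
\[
T_i=T_{i+1}+\sum_{s=1}^{r-i+1}B_{\{i,\dots,i+s-1\}}\,T_{i+s+1}.
\]
In each product the two factors commute, and $0\le T_{i+s+1}\le2^sT_{i+1}$ by the induction hypothesis. By (\ref{eq:BJ}),
\[
T_i\ge\Big(1-\sum_{s\ge1}4^{-s}\Big)T_{i+1}\ge\tfrac12T_{i+1}.
\]
Equations (\ref{eq:factor}) and (\ref{eq:Q}) show that $\tau$ is positive. By (F1), it is the joint law of self-adjoint elements $X_v$ of a tracial algebra.

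\emph{Positivity of $X_v$.} Split the leg of $X_v$ in a diagram for $w^*X_vw'$ into two parallel legs. This gives exactly the diagrams for $(X_vw)^*(X_vw')$ whose two top legs end at the same vertex, and it preserves values. That vertex lies in every separator and forms the top path. Under Lemma~\ref{lem:cut}, these diagrams correspond to the triples in which the top left leg of each wing ends at $c_1$ and the body has $1\notin I$. So $\tau(w^*X_vw')$ has the form (\ref{eq:factor}), with the same restricted sum of wings on both sides and with $\alpha^rDT_2D\ge0$ in place of $Q_r$. Thus $\tau(P^*X_vP)\ge0$ for every polynomial $P$, and $X_v\ge0$.

\emph{Orthogonality.} Suppose that two consecutive legs have labels $u\neq v$. Diagrams in which they end at the same vertex have value zero. The remaining diagrams are paired by adding or removing the edge between the two ends. Hence the moment has the factor $K(u,v)$. If $K(u,v)=0$, then $\tau(X_uX_vX_vX_u)=0$, and so $X_uX_v=0$.
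\end{proof}

\section{From Positive Operators to Measurements}\label{sec:povm}

We will assign a set of labels to each message. The sum of the corresponding operators is not a scalar, and rescaling by its inverse would destroy the orthogonality relations. Instead we couple three copies of the construction so that their fluctuations cancel exactly. The next lemma supplies the coupling. A one-variable result of this kind is due to Bercovici and Voiculescu \cite{BV95}.

\begin{lemma}\label{lem:cumulant}
Let $\kappa_j$, $j\ge1$, be real $j$-tensors over a finite index set, each invariant under cyclic shifts and under reversal. Suppose that $\kappa_1=0$, that $\kappa_2$ is the identity matrix, and that $\sum_{j\ge3}2^j\|\kappa_j\|\le1/2$, where $\|\cdot\|$ is the Euclidean norm of the array. Then the $\kappa_j$ are the free cumulants of self-adjoint elements of a tracial algebra.
\end{lemma}

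\begin{proof}
Define moments $\varphi$ by (F3). They are tracial and bounded by $4^\ell$ in degree $\ell$. By (F1), we only need to prove positivity.

In a noncrossing partition of $w^*w'$, the blocks that meet both factors are nested. Every other block lies in a gap that these blocks leave in $w$ or in $w'$. Hence
\[
\varphi(w^*w')=\sum_{u,u'}L(w,u)Q(u,u')L(w',u').
\]
Here $L(w,u)$ is the sum, over occurrences of $u$ as a subsequence of $w$, of the product of the moments of the gaps. The number $Q(u,u')$ is the sum of $\prod_i\kappa(u_i^*u_i')$ over all factorizations $u=u_1\cdots u_s$ and $u'=u_1'\cdots u_s'$ into equally many nonempty words.

For a finitely supported real function $\xi$ on words, put $\xi_u(v)=\xi(uv)$ and $\sigma_a=\sum_{|u|=a}Q(\xi_u,\xi_u)$. Separating the first block gives
\[
Q(\xi,\xi)=\xi(\emptyset)^2+\sum_{u,u'\ne\emptyset}\kappa(u^*u')\,Q(\xi_u,\xi_{u'}).
\]
We prove that $Q(\xi,\xi)\ge\sigma_1/2\ge0$ by induction on the largest length of a word in the support of $\xi$. The induction hypothesis shows that $Q$ is positive semidefinite on shorter words, and that $\sigma_{a+1}\le2\sigma_a$ for $a\ge1$. The terms with $|u|=|u'|=1$ sum to $\sigma_1$. By the Cauchy-Schwarz inequality, the terms with $|u|=a$, $|u'|=b$, and $j=a+b\ge3$ have a sum of absolute value at most
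$\|\kappa_j\|\sqrt{\sigma_a\sigma_b}\le2^{j/2-1}\|\kappa_j\|\sigma_1$. There are $j-1$ pairs $(a,b)$ for each $j$, so the total error is at most $\sigma_1/2$.
\end{proof}

\begin{theorem}[Spectral Criterion]\label{thm:spectral}
There is an absolute constant $c_0>0$ with the following property. Let $K$ be a $\lambda$-kernel on a finite set $\mathcal X$, and let $M\le c_0\lambda^{-1/288}$ be a positive integer. Then some tracial algebra contains positive elements $E^m_{t,x}$, for $m\in[M]$, $t\in[3]$, and $x\in\mathcal X$, such that
\[
\sum_{t,x}E^m_{t,x}=1\ \text{ for all }m,\qquad E^m_{t,x}E^{m'}_{t,y}=0\ \text{ if }m\ne m'\text{ and }K(x,y)=0.
\]
\end{theorem}

\begin{proof}
Let $\Sigma=[M]\times\mathcal X$. Extending $K$ so that it ignores the first coordinate gives a $\lambda$-kernel on $\Sigma$. Put $\rho_0=(8C_0)^6(2M)^3$ and $\rho=M\rho_0$. Since $\rho=O(M^4)$, condition (\ref{eq:small}) holds if $c_0$ is small enough. Take the operators of Theorem~\ref{thm:trace}, and let $S_m=\sum_xX_{(m,x)}$.

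We first estimate the free cumulants of the $S_m$. The components of a diagram form a noncrossing partition of its legs, and they can be chosen independently. By (F3), the free cumulants of the $X_v$ are therefore the sums over connected diagrams. In $\kappa_j(S_{m_1},\dots,S_{m_j})$, the diagram with one vertex contributes $\rho_0$ if all the $m_i$ are equal, and zero otherwise. A connected diagram with $h\ge2$ vertices contributes at most $\rho^h|\E\prod A|$ in absolute value, where all labels are uniform in $\mathcal X$. This vanishes if some vertex has degree one, because the rows of $A$ sum to zero. In particular, only the one-vertex diagram contributes when $j\le2$.

If no vertex has degree one, add a vertex outside the disk and join it to all terminals. In the resulting planar graph, every original vertex has degree at least three. If $\nu\ge1$ is the size of a maximum matching of the diagram, then (F4) gives $h\le2\nu+2(2\nu+1)\le12\nu$. By Lemma~\ref{lem:matching}, (\ref{eq:count}), and (\ref{eq:small}), all these diagrams together contribute at most
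$\sum_{h\ge2}C_0^{h+j}(\rho\lambda^{1/72})^h\le C_0^j$.

Let $Y_m=(S_m-\rho_0)/\sqrt{\rho_0}$, and let $\kappa_j$ now denote the free cumulants of $(Y_m)$. Then $\kappa_1=0$ and $\kappa_2$ is the identity. For $j\ge3$, the entries of $\kappa_j$ are bounded by
\[
(\rho_0+C_0^j)\rho_0^{-j/2}\le2\big(C_0\rho_0^{-1/6}\big)^j .
\]

Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero. For $j\ge2$, define the symmetric tensor
\[
\omega_j=\frac{e_1^{\otimes j}+e_2^{\otimes j}+e_3^{\otimes j}}{1+2(-1/2)^j}.
\]
Its entries have absolute value at most $4$, and $\langle\omega_j,e_t^{\otimes j}\rangle=1$ for each $t$. Also, $\omega_2$ is the identity. On the index set $[M]\times[2]$, put $\tilde\kappa_1=0$ and $\tilde\kappa_j=\kappa_j\otimes\omega_j$. For $j\ge3$,
\[
\|\tilde\kappa_j\|\le8\big(C_0\sqrt{2M}\,\rho_0^{-1/6}\big)^j=8^{1-j}.
\]
Thus Lemma~\ref{lem:cumulant} applies and gives self-adjoint elements $Z_{m,a}$ with free cumulants $\tilde\kappa_j$.

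Put $Y^t_m=\sum_ae_t(a)Z_{m,a}$. For each $t$, the family $(Y^t_m)_m$ has the same free cumulants as $(Y_m)_m$, and hence the same law. Furthermore,
\[
Y^1_m+Y^2_m+Y^3_m=0\quad\text{for every }m.
\]
Apply (F2) three times, attaching a copy of the algebra generated by the $X_v$ along the subalgebra generated by $(Y^t_m)_m$ for each $t$. We obtain three copies $(X^t_v)_v$ of $(X_v)_v$ in one tracial algebra, with $\sum_xX^t_{(m,x)}=\rho_0+\sqrt{\rho_0}\,Y^t_m$. The elements $E^m_{t,x}=X^t_{(m,x)}/(3\rho_0)$ have the required properties.
\end{proof}

\section{The Optimal Rate near the Plotkin Limit}\label{sec:main}

It remains to find a good kernel on Hamming space.

\begin{lemma}\label{lem:kernel}
Fix $q\ge3$ and $0<\epsilon\le1/4$, and put $\sigma=\epsilon^2/\ln(3\sqrt q)$. For all large $n$, there is a $\lambda$-kernel $K$ on $\Z_q^n$ such that $K(x,y)=0$ whenever $\dist(x,y)<(\theta-\epsilon)n$, and
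\[
\lambda\le\exp\big(-\sigma n\ln(1/\epsilon)+o(n)\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of words of weight less than $(\theta-\epsilon)n$. By Hoeffding's inequality, its density is at most $e^{-2\epsilon^2n}$. Put $t=\lfloor(\epsilon^2n-2)/\ln(3\sqrt q)\rfloor$. By (F6), every $g$ of degree at most $t$ satisfies
\begin{equation}\label{eq:tail}
\E\,|g|1_{\mathcal B}\le e^{-\epsilon^2n}\|g\|_2\le\tfrac14\|g\|_1 .
\end{equation}

We claim that some $f:\Z_q^n\to[0,2]$ vanishes on $\mathcal B$ and satisfies $\E fg=\E g$ for all $g$ of degree at most $t$. If not, the separating hyperplane theorem gives a function $g$ of degree at most $t$ with $\E g>2\,\E\,g_+(1-1_{\mathcal B})$, where $g_+=\max(g,0)$. Then $\E g>0$, so $\|g\|_1\le2\,\E g_+$. Now (\ref{eq:tail}) gives $2\,\E\,g_+(1-1_{\mathcal B})\ge\E g_+\ge\E g$, a contradiction.

By averaging over the isometries that fix the zero word, we may assume that $f(x)$ depends only on the weight of $x$. Its Fourier coefficients $\hat f(v)$ then depend only on the weight of $v$. They vanish for weights $1,\dots,t$, and $\hat f(0)=1$. Put $K(x,y)=f(x-y)$. The nonzero eigenvalues of $A/q^n$ are among the $\hat f(v)$ with $v\ne0$.

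There are $\binom nj(q-1)^j\ge(2n/j)^j$ words of weight $j$, and $\sum_v|\hat f(v)|^2=\E f^2\le2$. Hence $|\hat f(v)|^2\le2(2n/j)^{-j}$ when $v$ has weight $j$. The function $j\ln(2n/j)$ is concave, so its minimum over $t<j\le n$ is at least
\[
n\min\{\sigma\ln(2/\sigma),\ \ln2\}-o(n)\ge2\sigma n\ln(1/\epsilon)-o(n).
\]
The last step uses $\sigma\le\epsilon^2$ and $2\epsilon^2\ln(1/\epsilon)<\ln2$.
\end{proof}

\begin{theorem}\label{thm:main}
For every integer $q\ge2$, there are constants $a_q,b_q>0$ such that the optimal rate of tracial codes satisfies
\[
a_q\,\epsilon^2\log(1/\epsilon)\le R_q(\theta-\epsilon)\le b_q\,\epsilon^2\log(1/\epsilon)
\]
for all $0<\epsilon\le1/4$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:lp}. For the lower bound, suppose first that $q\ge3$. Apply Theorem~\ref{thm:spectral} to the kernel of Lemma~\ref{lem:kernel}, with $M=\lfloor c_0\lambda^{-1/288}\rfloor$.

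That theorem gives no orthogonality between different values of $t$, so we separate these values classically. Define functions on $\Z_q^2$ by $h_1(a,b)=0$, $h_2(a,b)=a$, and $h_3(a,b)=b$. For the outcome $(t,x)$, Alice transmits the word
\[
\big(x_i+h_t(a,b)\big)_{i\in[n],\ (a,b)\in\Z_q^2}
\]
of length $q^2n$. If $t\ne t'$, then $h_t-h_{t'}$ takes every value equally often, so the words for $(t,x)$ and $(t',y)$ have relative distance exactly $\theta$. If $t=t'$, their relative distance is $\dist(x,y)/n$. Thus two words at relative distance less than $\theta-\epsilon$ have $t=t'$ and $K(x,y)=0$. This verifies (\ref{eq:code}), and we obtain
\[
R_q(\theta-\epsilon)\ge\frac{\epsilon^2\log_q(1/\epsilon)}{288\,q^2\ln(3\sqrt q)}.
\]

For $q=2$, replace the symbols of a quaternary code by $000$, $011$, $101$, and $110$. This triples the length and doubles all distances. Hence $R_2(1/2-\epsilon)\ge\frac23R_4(3/4-\epsilon)$.
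\end{proof}

\begin{remark}
Since $1-H_q(\theta-\epsilon)=\Theta(\epsilon^2)$, the ratio of $R_q$ to the GV rate tends to infinity at the Plotkin limit. We have not optimized the constants, and the lower bound above overtakes the GV rate only for extremely small $\epsilon$.
\end{remark}

\section{Exceeding the GV Bound at Every Distance}\label{sec:every}

We now start from a random set of words that is slightly too large to be a code. Linear equations will select nonconflicting words from it, and we will solve those equations in operators.

\subsection{Operator Solutions}

The next lemma adapts Theorem~1.3 of Ref.~\cite{SZ24}. There each constraint is a single equation, whereas we need constraints that consist of many equations. The group in the proof is a solution group of the type introduced in Ref.~\cite{CLS17}.

\begin{lemma}\label{lem:solution}
Let $p$ be prime, and let $\mathcal G$ be a finite bipartite graph between \emph{variables} and \emph{constraints}, with no isolated vertices and with girth at least $12$. For each constraint $c$ and each adjacent variable $v$, let $y_{c,v}:\F_p^3\to\F_p$ be an affine function. Suppose that, for each $c$, the linear parts of these functions are nonzero and pairwise nonproportional. Then some tracial algebra contains projective measurements $\{P^v_a\}_{a\in\F_p}$ and $\{P^c_z\}_{z\in\F_p^3}$ such that
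\[
P^v_a=\sum_{z:\ y_{c,v}(z)=a}P^c_z\qquad\text{whenever $v$ and $c$ are adjacent.}
\]
\end{lemma}

\begin{proof}
By adding variables of degree one, we may assume that the linear parts at each constraint span all linear functions. Let $\Gamma$ be the group generated by elements $g_v$ and a central element $\zeta$ with $\zeta^p=1$, subject to the following relations. Whenever $v_1,\dots,v_s$ are adjacent to $c$ and $\sum_ie_iy_{c,v_i}$ is a constant $b$, with $e_i=\pm1$, we impose $g_{v_1}^{e_1}\cdots g_{v_s}^{e_s}=\zeta^b$.

We claim that $\zeta\ne1$. A \emph{picture} is a finite plane multigraph with a homomorphism to $\mathcal G$ and with edge weights in $\F_p$, subject to two conditions. At each variable node, the weights sum to zero. At each node over a constraint $c$, the weighted sum of the functions $y_{c,v}$ on its edges is a constant. The \emph{phase} of the picture is the sum of these constants.

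If $\zeta=1$, then some product of conjugates of the words above is trivial in the free group on the $g_v$, while their constants have nonzero sum. As in van Kampen's lemma, the cancellations pair the letters of these words by noncrossing arcs. Put a constraint node at each word and a variable node on each arc, and use the exponents as weights. This gives a picture of nonzero phase.

Choose such a picture with the fewest nodes and edges in total. It is connected, it has $e\ge1$ edges, and all its weights are nonzero. Two distinct edges that are consecutive around a node cannot lead to nodes with the same image in $\mathcal G$. Otherwise we could identify those nodes, if they are distinct, and merge the edges by adding their weights. Consequently, variable nodes have degree at least two, and nonproportionality shows that constraint nodes have degree at least three. The boundary of every face maps to a closed nonbacktracking walk in $\mathcal G$, so it has length at least $12$. The total number of nodes and faces is then at most $e/2+e/3+e/6=e$, contrary to Euler's formula. This proves the claim.

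Let $\M$ be the direct summand of the group von Neumann algebra of $\Gamma$ on which $\zeta=\exp(2\pi i/p)$. It is nonzero by the claim, and it is tracial. For each $c$, the assignments $y_{c,v}\mapsto g_v$ and $1\mapsto\zeta$ define a unitary representation in $\M$ of the additive group of affine functions on $\F_p^3$. The characters that occur are of the form $f\mapsto\exp(2\pi if(z)/p)$ with $z\in\F_p^3$. Let $P^c_z$ be the corresponding spectral projections, and let $P^v_a$ be the spectral projections of $g_v$.
\end{proof}

\subsection{The Code}

\begin{theorem}\label{thm:every}
For every integer $q\ge2$ and every $0<\delta<\theta$, the optimal rate of tracial codes satisfies $R_q(\delta)>1-H_q(\delta)$.
\end{theorem}

\begin{proof}
Let $\mathcal B$ be the set of words of weight less than $\delta n$. Its density is $\beta=q^{-(1-H_q(\delta))n+o(n)}$.

We first show that there is an $\eta>0$ such that, for large $n$, a sum of two or more independent uniform elements of $\mathcal B$ lies in $\mathcal B$ with probability at most $q^{-\eta n}$. Write the sum as $x+y$, where $y$ is the last summand. The word $x$ takes each value with probability at most $1/|\mathcal B|$. So, except with exponentially small probability, $x$ has weight at least $\delta n/2$. Put $\eta'=\delta(1-\delta/\theta)/4$. Except with exponentially small probability, $y$ has weight $w\ge(\delta-\eta')n$. Given $w$, the word $y$ is distributed as a word with independent symbols, each nonzero with probability $w/n$, conditioned on an event of probability at least $1/(n+1)$. Before this conditioning, $x+y$ has expected weight
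\[
w+\mathrm{wt}(x)\Big(1-\frac{w}{\theta n}\Big)\ge(\delta+\eta')n .
\]
Hoeffding's inequality proves the assertion.

\emph{Choosing the words.} Fix $0<\gamma<\min\{\eta/18,\ (1-H_q(\delta))/23\}$, and choose a prime $p$ between $q^{\gamma n}$ and $2q^{\gamma n}$. Take $M_0=\lfloor p/(1000\beta)\rfloor$ messages. Give each message $2p$ triples of \emph{slots}, and fill all slots with independent uniform words. A \emph{conflict} is a pair of slots whose words are at distance less than $\delta n$. Orient each conflict according to a fixed ordering of the slots.

Define a bipartite multigraph $\mathcal G$ between messages and triples. Join each triple to the message that owns it. For each conflict, join the message that owns its tail to the triple that contains its head. Call a triple \emph{bad} in any of the following cases.

First, one of its slots is in more than $p^2/4$ conflicts. The expected number of conflicts at a slot is at most $6pM_0\beta\le0.006p^2$, so this has probability at most $0.072$.

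Second, one of its slots lies on a cycle of at most ten conflicts. A given sequence of $j\ge3$ distinct slots forms a cycle with probability at most $\beta^{j-1}q^{-\eta n}$. So this case has probability $O(p^{18}q^{-\eta n})=o(1)$.

Third, the triple lies on a cycle of $\mathcal G$ of length at most ten whose conflicts form a forest on the slots. Parallel edges count as a cycle of length two. Suppose that such a cycle has $s\le5$ messages, $s$ triples, and $e\le10$ conflicts. Then $2s-e$ of its triples are joined along the cycle to their owners. There are $O(M_0^ep^s)$ choices of messages and triples, and $O(p^e)$ choices of slots. All $e$ conflicts occur with probability $\beta^e$. The expected number of these cycles is therefore $O(p^{s+2e})=O(p^{25})$, which is $o(pM_0)$.

For large $n$, there is thus an outcome in which fewer than a quarter of the triples are bad. At least $M_0/2$ messages then have at least $p$ good triples. Keep these messages, with exactly $p$ good triples each. The remaining graph $\mathcal G$ is simple and has girth at least $12$. Index the triples by $(m,a)$ with $a\in\F_p$, and the slots by $(m,a,j)$ with $j\in[3]$.

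\emph{Choosing the measurements.} Fix disjoint sets $U_1,U_2,U_3\subseteq\F_p$ of size $\lfloor p/3\rfloor\ge p/4$. Assign distinct pairs $(t,u)\in U_j\times\F_p$ to the conflicts with head $(m,a,j)$. Regard messages as variables and triples as constraints. For $c=(m,a)$ and $z=(z_0,z_1,z_2)$, put
\[
y_{c,m}(z)=a+z_2 .
\]
For a conflict from $(m',a',j')$ to $(m,a,j)$ with assigned pair $(t,u)$, put
\[
y_{c,m'}(z)=a'+t^2+z_1t+z_0+uz_2 .
\]
The linear parts $(0,0,1)$ and $(1,t,u)$ are pairwise nonproportional, so Lemma~\ref{lem:solution} applies.

A monic quadratic has at most two roots. Hence, for each $z$, we can choose $j(z)\in[3]$ such that $t^2+z_1t+z_0\ne0$ for all $t\in U_{j(z)}$. Define
\[
E_{(m,a,j)}=\sum_{z:\ z_2=0,\ j(z)=j}P^{(m,a)}_z .
\]
Then $\sum_jE_{(m,a,j)}=P^m_a$, so the projections of the slots of each message sum to $1$.

Consider a conflict from $(m',a',j')$ to $(m,a,j)$. Every $z$ in the last sum has $y_{c,m'}(z)\ne a'$. Hence $E_{(m,a,j)}$ is orthogonal to $P^{m'}_{a'}$, and therefore to $E_{(m',a',j')}\le P^{m'}_{a'}$. Let $E^m_x$ be the sum of the projections of the slots of $m$ that contain the word $x$. These elements satisfy (\ref{eq:code}), and so $R_q(\delta)\ge1-H_q(\delta)+\gamma$.
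\end{proof}

Proposition~\ref{prop:quantum} transfers both coding theorems to quantum information.

\begin{corollary}\label{cor:quantum}
The optimal asymptotic rate $k/n$ of tracial EAQEC codes of relative distance $\delta$ is $R_4(\delta)$. It is $\Theta(\epsilon^2\log(1/\epsilon))$ at $\delta=3/4-\epsilon$ as $\epsilon\to0$. For every $0<\delta<3/4$, it is strictly larger than
\[
1-\tfrac12\big(H_2(\delta)+\delta\log_23\big),
\]
which is the rate in the GV bound of Ref.~\cite{LBW14} for maximal-entanglement EAQEC codes.
\end{corollary}

\section{Discussion}

We determined, up to a constant factor, the optimal rate near the Plotkin limit for codes assisted by tracial commuting-operator entanglement. In this model the linear programming bound has the correct order, and the GV bound is not tight at any positive relative distance below the Plotkin limit. The results give no new classical codes. They do show that any proof of a classical upper bound of order $o(\epsilon^2\log(1/\epsilon))$ must use some property of codes that fails for the operator families in (\ref{eq:code}).

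The main open question is whether finitely many ebits suffice. Our proofs produce tracial algebras, and they provide neither matrix models nor matrix approximations. For Theorem~\ref{thm:every}, a finite-dimensional maximally entangled state would be enough if $\zeta$ survived in a finite quotient of $\Gamma$. We do not know whether it does. A proof that the rates of Theorem~\ref{thm:main} require infinite dimension would improve the order of the best upper bound for classical codes.

It would also be valuable to find the leading constant in Theorem~\ref{thm:main}. We lose constant factors in the matching estimate, in the coupling of three copies, and in the inner code that separates the copies. A first step would be to determine the best exponent of $\lambda$ in Theorem~\ref{thm:spectral}.

\begin{thebibliography}{99}

\bibitem{Shor95} P.~W. Shor, Scheme for reducing decoherence in quantum computer memory, Phys. Rev. A 52, R2493 (1995).

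\bibitem{CRSS98} A.~R. Calderbank, E.~M. Rains, P.~W. Shor, and N.~J.~A. Sloane, Quantum error correction via codes over GF(4), IEEE Trans. Inf. Theory 44, 1369 (1998).

\bibitem{BDM06} T.~A. Brun, I.~Devetak, and M.-H. Hsieh, Correcting quantum errors with entanglement, Science 314, 436 (2006).

\bibitem{LBW14} C.-Y. Lai, T.~A. Brun, and M.~M. Wilde, Dualities and identities for entanglement-assisted quantum codes, Quantum Inf. Process. 13, 957 (2014); arXiv:1010.5506.

\bibitem{LBW13} C.-Y. Lai, T.~A. Brun, and M.~M. Wilde, Duality in entanglement-assisted quantum error correction, IEEE Trans. Inf. Theory 59, 4020 (2013).

\bibitem{Del73} P.~Delsarte, An algebraic approach to the association schemes of coding theory, Philips Res. Rep. Suppl. 10 (1973).

\bibitem{MRRW77} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, New upper bounds on the rate of a code via the Delsarte-MacWilliams inequalities, IEEE Trans. Inf. Theory 23, 157 (1977).

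\bibitem{JV04} T.~Jiang and A.~Vardy, Asymptotic improvement of the Gilbert-Varshamov bound on the size of binary codes, IEEE Trans. Inf. Theory 50, 1655 (2004).

\bibitem{YZ26} C.~Yuan and R.~Zhu, A $\Theta(n)$-multiplicative improvement of the Gilbert-Varshamov bound for linear and quantum codes, arXiv:2611.16447 (2026).

\bibitem{TVZ82} M.~A. Tsfasman, S.~G. Vl\u{a}du\c{t}, and T.~Zink, Modular curves, Shimura curves, and Goppa codes, better than Varshamov-Gilbert bound, Math. Nachr. 109, 21 (1982).

\bibitem{MO26} R.~Matsumoto and F.~\"Ozbudak, Asymptotically good construction of EAQECC with controlled amount of entanglement, arXiv:2611.35348 (2026).

\bibitem{AG26} O.~Alrabiah and V.~Guruswami, Binary code rate bounds via classical--quantum channels, arXiv:2608.09347 (2026).

\bibitem{Barg26} A.~Barg, Comments on the recent improvements of the MRRW bounds, arXiv:2609.01860 (2026).

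\bibitem{CLMW10} T.~S. Cubitt, D.~Leung, W.~Matthews, and A.~Winter, Improving zero-error classical communication with entanglement, Phys. Rev. Lett. 104, 230503 (2010).

\bibitem{LMMOR12} D.~Leung, L.~Man\v{c}inska, W.~Matthews, M.~Ozols, and A.~Roy, Entanglement can increase asymptotic rates of zero-error classical communication over classical channels, Commun. Math. Phys. 311, 97 (2012).

\bibitem{BBG13} J.~Bri\"et, H.~Buhrman, and D.~Gijswijt, Violating the Shannon capacity of metric graphs with entanglement, Proc. Natl. Acad. Sci. USA 110, 19227 (2013).

\bibitem{KSW03} M.~Keyl, D.~Schlingemann, and R.~F. Werner, Infinitely entangled states, Quantum Inf. Comput. 3, 281 (2003).

\bibitem{PSSTW16} V.~I. Paulsen, S.~Severini, D.~Stahlke, I.~G. Todorov, and A.~Winter, Estimating quantum chromatic numbers, J. Funct. Anal. 270, 2188 (2016).

\bibitem{GGL21} L.~Gao, S.~Gribling, and Y.~Li, On a tracial version of Haemers bound, arXiv:2107.02567 (2021).

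\bibitem{JNVWY20} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, $\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383 (2020).

\bibitem{Sam01} A.~Samorodnitsky, On the optimum of Delsarte's linear program, J. Combin. Theory Ser. A 96, 261 (2001).

\bibitem{BHKKMP19} B.~Barak, S.~Hopkins, J.~Kelner, P.~K. Kothari, A.~Moitra, and A.~Potechin, A nearly tight sum-of-squares lower bound for the planted clique problem, SIAM J. Comput. 48, 687 (2019).

\bibitem{MR20} L.~Man\v{c}inska and D.~E. Roberson, Quantum isomorphism is equivalent to equality of homomorphism counts from planar graphs, Proc. 61st IEEE FOCS (2020).

\bibitem{SZ24} W.~Slofstra and L.-M. Zhang, Operator solutions of linear systems and small cancellation, arXiv:2412.10305 (2024).

\bibitem{GHW22} M.~Grassl, F.~Huber, and A.~Winter, Entropic proofs of Singleton bounds for quantum error-correcting codes, IEEE Trans. Inf. Theory 68, 3942 (2022).

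\bibitem{AGZ10} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press (2010).

\bibitem{VDN92} D.~V. Voiculescu, K.~J. Dykema, and A.~Nica, \emph{Free Random Variables}, American Mathematical Society (1992).

\bibitem{NS06} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press (2006).

\bibitem{Tut63} W.~T. Tutte, A census of planar maps, Canad. J. Math. 15, 249 (1963).

\bibitem{Esc72} F.~Escalante, Schnittverb\"ande in Graphen, Abh. Math. Sem. Univ. Hamburg 38, 199 (1972).

\bibitem{OD14} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press (2014).

\bibitem{CMRSSW14} T.~Cubitt, L.~Man\v{c}inska, D.~E. Roberson, S.~Severini, D.~Stahlke, and A.~Winter, Bounds on entanglement-assisted source-channel coding via the Lov\'asz $\vartheta$ number and its variants, IEEE Trans. Inf. Theory 60, 7330 (2014).

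\bibitem{Lev95} V.~I. Levenshtein, Krawtchouk polynomials and universal bounds for codes and designs in Hamming spaces, IEEE Trans. Inf. Theory 41, 1303 (1995).

\bibitem{BV95} H.~Bercovici and D.~Voiculescu, Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables, Probab. Theory Related Fields 103, 215 (1995).

\bibitem{CLS17} R.~Cleve, L.~Liu, and W.~Slofstra, Perfect commuting-operator strategies for linear system games, J. Math. Phys. 58, 012202 (2017).

\end{thebibliography}

\end{document}
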